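\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\sn}[1]{\left\| #1\right\|_{\mathrm{sp}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{Noisy SGD Trains Deep Networks of Width $O(\sqrt m)$ to Memorize $m$ Examples from Standard Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

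\begin{document}
\maketitle

\begin{abstract}
A deep ReLU network of width $O(\sqrt m)$ has enough parameters to store $m$ labels. Published training guarantees for deep networks, however, either need a layer of width at least $m$, or force the network to behave linearly by freezing layers or by a specially amplified initialization. Daniely proved near optimal memorization at depth two from such an initialization, and asked for extensions to the standard initialization and to deeper networks.

We obtain both extensions for a noisy, regularized version of SGD. For every fixed number $L\ge2$ of hidden layers, it trains all layers of a ReLU network of width $O(\sqrt m)$, starting from Xavier initialization, to memorize a $1-\epsilon$ fraction of $m$ random points with an arbitrary label distribution. The network has $O(m)$ parameters, with no logarithmic factor, and $m$ can be any polynomial in the dimension. The noise may be an arbitrarily small constant fraction of the initial weights. The regularizer vanishes unless a spectral norm exceeds an arbitrarily large constant. The proof does not compare the network to its linearization.
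\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

How large must a network be before gradient descent can fit its training set? Experiments suggest that a constant number of parameters per example is enough, even for random labels~\cite{zhang,oymak}. Daniely~\cite{daniely19} came close to this at depth two: SGD memorizes $m$ random points with $\tilde O(m)$ parameters. His network starts from pairs of cancelling neurons with very large output weights, which makes it follow its linearization. He left two questions open: whether such results hold from the standard Xavier initialization, and whether they hold for deeper networks.

Much more is now known at depth two (e.g.\ \cite{daniely20,bubeck,montanari}). For deep networks a wide gap remains. A network of constant depth and width $q\ge d$ has $\Theta(q^2)$ parameters, so the width to aim for is $q\approx\sqrt m$, and memorizing networks of this width exist~\cite{yun}. The first training guarantees needed widths such as $m^{24}$ and $m^8$~\cite{allenzhu,zou}. Nguyen~\cite{nguyen} reduced this to one layer of linear, quadratic or cubic width, depending on the initialization.

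Two results reach width about $\sqrt m$. Ge, Wang and Zhao~\cite{ge} use polynomial activations and train a single layer. Bombari, Amani and Mondelli~\cite{bombari}, whose work is the closest to ours, treat smooth activations and widths $O(d)$, hence $m\lesssim d^2$. They start from a duplicated last layer that is amplified by a polynomial factor, so that training is again lazy in the sense of~\cite{chizat}. To our knowledge, no published guarantee approaches width $\sqrt m$ for a deep ReLU network trained from the standard initialization.

We prove such a guarantee. The network is fully connected and all of its layers are trained. The algorithm is single-example SGD with two familiar additions, Gaussian weight noise~\cite{graves} and a spectral norm penalty~\cite{yoshida}.

\paragraph*{Memorization}
Fix the depth, $\epsilon>0$ and $c>0$. Take $m\le d^c$ independent examples whose inputs are uniform on a sphere in $\reals^d$, with any conditional distribution of the binary label. We show that width $O(\sqrt m)$ and $O(m^2)$ steps suffice to classify a $1-\epsilon$ fraction of the examples with margin $1$. The width is optimal up to a constant among methods that return noisy weights of bounded norm, and up to a factor $\sqrt{\log m}$ among all methods.

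\paragraph*{Real labels and other distributions}
The same order of width suffices to fit bounded real labels to accuracy $\epsilon$. We need only two moment conditions on the inputs. The activation can be any convex, nondecreasing, Lipschitz function that is not affine, such as the ReLU, the leaky ReLU or the softplus.

\paragraph*{How far the algorithm is from plain SGD}
The noise has relative size $\nu$, and the penalty acts only on normalized spectral norms above $B$. Any constants $\nu\in(0,1]$ and $B\ge5$ will do. If $q^2/m\to\infty$, however slowly, we may let $\nu\to0$, $B\to\infty$ and $\epsilon\to0$. We do not prove the result for plain SGD, and we do not prove that every example is memorized. The noise follows a specific schedule, the output weights use a smaller step size than the hidden weights, and the constants grow quickly with the depth and with $1/\epsilon$.

\paragraph*{Technical Contribution}
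The usual proofs show that the tangent kernel stays well conditioned in a Euclidean ball around the initialization. This is false well before the width drops to $\sqrt m$. To fit random labels, the linearized network has to travel a distance of order $\sqrt{m/q}$. But subtracting $C\sqrt{\log m}/q$ from each entry of the second weight matrix switches off that whole layer on every example, and this costs a distance of only $C\sqrt{\log m}$. So for $q\ll m/\log m$ the relevant ball contains networks with zero gradient. Our penalty rules out this extreme, but it still allows the features to change by a constant factor.

We therefore give up on stability of the kernel, and ask whether the gradient of one misclassified example can be cancelled by the gradients of the others. The argument has three parts.
\begin{enumerate}
\item We attach to each input $\x$ a direction $\Psi(\x)$ in parameter space, which we call a \emph{probe}. The probes are spread over $\Omega(q^2)$ dimensions. For most $\x$, the probe stays positively correlated with the gradient of the network at $\x$, even after the features have changed substantially.
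\item Because of the noise, the current weights carry only a bounded amount of information about any single input. Hence the total gradient of the other examples is nearly orthogonal to the probe of that input, once $q^2\gg m$. So the gradient is large as long as many examples are misclassified.
\item Noise could itself increase the loss of a non-smooth deep network. Our schedule makes its contribution to the expected smoothed loss exactly zero, so a large gradient does force progress.
\end{enumerate}

Several ingredients are borrowed. Testing the gradient against a fixed direction goes back to the perceptron, and was used for networks in~\cite{ji}. A Hermite polynomial of high degree is used to decorrelate the examples in~\cite{daniely19}. Our information bound is the usual calculation behind private SGD~\cite{bassily,abadi} and the stability of Langevin dynamics~\cite{mou}. There it limits what the algorithm can memorize, while we use it, with a large constant, to prove that the algorithm memorizes. Gaussian smoothing with a decreasing radius appears in~\cite{nesterov,hazan} in various forms. Tsipory et al.~\cite{tsipory} have recently brought thermodynamic arguments to the global convergence of deep networks.

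\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. A collection $\theta$ of weights is treated as one long vector. For $u,v\in\reals^q$ we use the normalized quantities
\[
\inner{u,v}_q=\frac{\inner{u,v}}{q},\qquad |v|_q=\frac{\|v\|}{\sqrt q},
\]
and $u\circ v$ is the entrywise product. Scalar functions act on vectors entrywise.

\subsection{Supervised learning}
The instance space is $\cx=\sqrt d\,\sphere^{d-1}$. The sample $S=\{(\x_i,y_i)\}_{i=1}^m$ is drawn i.i.d.\ from a distribution $\cd$. In classification, $y\in\{\pm1\}$ and $\ell(\hat y,y)=[1-y\hat y]_+$. In regression, $y\in[-1,1]$ and $\ell(\hat y,y)=|\hat y-y|$.

We say that $\cd$ is \emph{$(R,k,q)$-spread} if two independent inputs $\x,\x'$ satisfy
\begin{equation}\label{eq:spread}
\E\,\x\x^T\preceq R^2I,\qquad \E\left|\frac{\inner{\x,\x'}}{d}\right|^k\le\frac1{q^2}.
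\end{equation}
The first condition is the $R$-boundedness of~\cite{daniely19}. The second prevents the inputs from being concentrated in a few clusters. Nothing is assumed about the labels. Section~\ref{sec:spread} gives examples.

\subsection{Neural network learning}
An activation $\sigma$ is \emph{admissible} if it is convex, nondecreasing, Lipschitz and not affine. We write $\sigma'$ for its right derivative. A network with $L$ hidden layers of width $q\ge d$ has weights $\theta=(W_1,\ldots,W_L,a)$ and computes
\[
h_0=\x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f_\theta(\x)=\frac{\inner{a,h_L}}{\sqrt q}.
\]
At the initialization $\theta_0=(W^0_1,\ldots,W^0_L,a^0)$ all entries are independent centered Gaussians. Their variance is $1/d$ in $W_1^0$, it is $1/q$ in the other matrices, and it is $1$ in $a^0$. The output weights $a^0/\sqrt q$ thus have variance $1/q$, and this is the Xavier initialization~\cite{glorot} in the form asked for in~\cite{daniely19}. We use one step size for all of $\theta$. In terms of $a/\sqrt q$, the output layer moves with a step size smaller by a factor $q$.

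Define the normalized spectral norm and the penalized loss by
\[
\sn{\theta}=\max\left\{\sqrt{\tfrac dq}\,\|W_1\|,\ \|W_2\|,\ldots,\|W_L\|,\ |a|_q\right\},
\qquad
F_i(\theta)=\ell(f_\theta(\x_i),y_i)+\Lambda\left[\sn\theta-B\right]_+ .
\]
Note that $\sn\theta\le\|\theta\|$.

\begin{algorithm}[H]
\caption{Noisy Neural Network Training}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} Sample $S$, noise level $\nu$, penalty parameters $B,\Lambda$, step size $\eta$, number of steps $N$
\STATE Draw $\theta_0$ from the Xavier initialization
\FOR{$t=0,\ldots,N-1$}
\STATE Draw, independently, a uniform $i_t\in[m]$, \ $\xi_t\sim\cn\left(0,\frac{\nu^2}{q}\left(1-\frac t{2N}\right)I\right)$ and $\zeta_t\sim\cn\left(0,\frac{\nu^2}{2Nq}I\right)$
\STATE Set $\phi_t=\theta_t+\xi_t$ and $\theta_{t+1}=\theta_t-\eta\nabla F_{i_t}(\phi_t)+\zeta_t$
\ENDFOR
\STATE Return $\phi_t$ for a uniformly random $t\in\{0,\ldots,N-1\}$
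\end{algorithmic}
\end{algorithm}

The gradients exist almost surely, because $F_i$ is locally Lipschitz and $\phi_t$ has a density. The total noise $\xi_t+\sum_{s<t}\zeta_s$ has law $\cn(0,\frac{\nu^2}{q}I)$ for every $t$. So the algorithm is ordinary SGD in which gradients are evaluated at perturbed weights. The perturbation is independent of the data, has a fixed size, and is correlated over time.

\subsection{Gaussian and information inequalities}
We use the following standard facts~\cite{blm,vershynin}.

An $n\times n'$ matrix of standard Gaussians has norm at most $\sqrt n+\sqrt{n'}+u$, except with probability $e^{-u^2/2}$. Hence, for $\nu\le 1$ and $\xi\sim\cn(0,\frac{\nu^2}qI)$, each of the bounds
\begin{equation}\label{eq:norms}
\sn{\theta_0}\le3,\qquad \sn{\xi}\le3,\qquad \sn{\theta_0+\xi}\le5
\end{equation}
fails with probability $e^{-\Omega(q)}$.

An $A$-Lipschitz function of a standard Gaussian vector has variance at most $A^2$, and exceeds its mean by $u$ with probability at most $e^{-u^2/2A^2}$.

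For probability measures $P,Q$ and an event $E$,
\begin{equation}\label{eq:event}
P(E)\le\frac{\KL(P\|Q)+\log2}{\log(1/Q(E))}.
\end{equation}

Finally, the orthonormal Hermite polynomials $H_n$ satisfy $\E[H_n(Z)\mid Z']=\rho^nH_n(Z')$ when $Z,Z'$ are standard Gaussians with correlation $\rho$.

\section{Results}

\subsection{Memorization with deep networks}

\begin{theorem}\label{thm:main}
Fix an admissible $\sigma$, integers $L\ge2$ and $k\ge1$, and numbers $R\ge1$, $B\ge5$ and $\epsilon,\nu\in(0,1]$. There are constants $C_*$ and $\Lambda$ with the following property. For all $m$, $d$ and
\[
q\ \ge\ \max\left(d,\;C_*\sqrt m\right)
\]
there are $\eta>0$ and $N\le C_*m^2$ such that, for every $(R,k,q)$-spread distribution on $\cx\times\{\pm1\}$, the weights $\phi$ returned by algorithm~\ref{alg:main} with the hinge loss satisfy
\[
\E\ \frac{\left|\{i: y_if_\phi(\x_i)<1\}\right|}{m}\le\epsilon .
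\]
\end{theorem}

The expectation is over the sample and the algorithm. For the data model of~\cite{daniely19} we get the following.

\begin{corollary}\label{cor:sphere}
Fix $\sigma,L,B,\epsilon,\nu$ as above, and $c>0$. Let the inputs be uniform on $\cx$, let the labels have any conditional distribution, and let $m\le d^c$ be large. Then algorithm~\ref{alg:main} memorizes an expected $1-\epsilon$ fraction of the sample with width $q=O(\sqrt m)$ and $O(m)$ parameters. If $d>q$, the network is given only the first $q$ coordinates of each input, renormalized.
\end{corollary}

For uniformly random labels the width cannot be much smaller. ReLU networks of fixed depth and width $q\ge d$ have VC dimension $O(q^2\log q)$~\cite{bartlett}, so fitting $2/3$ of the labels requires $q=\Omega(\sqrt{m/\log m})$.

For methods that return noisy weights the logarithm disappears. Suppose that a method chooses $\theta$ with $\sn\theta=O(1)$ and returns $\theta+\xi$, where $\xi\sim\cn(0,\frac{\nu^2}qI)$. Given the inputs, the mutual information between the labels and the output is at most $q\,\E\|\theta\|^2/(2\nu^2)=O(q^2/\nu^2)$. Fano's inequality then gives $q=\Omega(\nu\sqrt m)$.

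Theorem~\ref{thm:main} also says something about training without the penalty. The two runs coincide until the penalty first becomes active, so growth of a spectral norm is the only possible obstruction.

\begin{corollary}
In the setting of theorem~\ref{thm:main}, run the algorithm with $\Lambda=0$ and the same $\eta$ and $N$. The expected fraction of examples with margin below $1$ is at most $\epsilon+\Pr\left(\max_t\sn{\phi_t}\ge B\right)$.
\end{corollary}

\subsection{Real labels}

\begin{theorem}\label{thm:real}
Given $\sigma,L,k,R,B$ there is $c_0>0$ such that, if $\nu\le c_0\epsilon^{3/2}$, then theorem~\ref{thm:main} holds for labels in $[-1,1]$ and the absolute loss, with the conclusion
\[
\E\ \frac{\left|\{i: |f_\phi(\x_i)-y_i|>\epsilon\}\right|}{m}\le\epsilon .
\]
\end{theorem}

\subsection{Open Questions}
The main question is whether the noise and the penalty can be removed altogether. A second is whether all $m$ examples can be memorized at width $\tilde O(\sqrt m)$. It would also be good to reduce the number of steps to $\tilde O(m)$, and to have a capacity that grows with the depth. Finally, we have treated only memorization. The results of~\cite{daniely19} on learning kernel spaces remain to be extended to the present setting.

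\section{Proofs}

Throughout, $C$ and $c$ denote positive constants that depend only on $\sigma,L,k,R,B$, unless stated otherwise. We use three further parameters, $T\ge1$, $\Lambda\ge1$ and $\delta\in(0,1)$, which are chosen in section~\ref{sec:main}. By increasing $C_*$ we may assume that $m\le q^2$, and that $q$ is large in terms of all these quantities and $\nu$. A term $o(1)$ tends to $0$ as $q\to\infty$, uniformly in $d$, $m$ and $\cd$.

\subsection{Reduction to a Lipschitz objective}

Let $\cb=\{\theta:\sn\theta\le B+5\}$, which is convex. On $\cb$ we have $|h_l|_q\le C$ for all $l\ge1$ and all $\x\in\cx$. By the chain rule, $\theta\mapsto f_\theta(\x)$ is therefore $C\sqrt q$-Lipschitz on $\cb$. Let $\tilde f_\theta$ be the network whose weights are the Euclidean projection of $\theta$ onto $\cb$, and put
\[
\tilde\ell_i(\theta)=\ell(\tilde f_\theta(\x_i),y_i),\qquad \tilde F_i(\theta)=\tilde\ell_i(\theta)+\Lambda\left[\sn\theta-B\right]_+ .
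\]
Since $\Lambda\le\sqrt q$, there is a constant $1\le G\le C$ such that $\tilde f_\theta(\x)$, $\tilde\ell_i$, $\tilde F_i$ and the penalty are all $G\sqrt q$-Lipschitz in $\theta$. We choose
\begin{equation}\label{eq:params}
N=\left\lceil\left(\frac{2GTm}{\nu}\right)^2\right\rceil,\qquad \eta=\frac{Tm}{qN}.
\end{equation}

From now on, $\theta_t$ and $\phi_t$ are the iterates of the algorithm run with $\tilde F_i$ in place of $F_i$. If $\sn{\phi_t}\le B+4$ for all $t$, then this run coincides with the original one and $\tilde f_{\phi_t}=f_{\phi_t}$. The next lemma shows that this is likely. Define
\[
U_t(\theta)=\frac1m\sum_{i=1}^m\E_{\xi_t}\tilde F_i(\theta+\xi_t),\qquad g_t=\nabla\tilde F_{i_t}(\phi_t),\qquad D_t=\eta\sum_{s<t}g_s ,
\]
where the law of $\xi_N$ is given by the same formula as for $t<N$.

\begin{lemma}[Descent]\label{lem:descent}
The following hold.
\begin{enumerate}
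\item $\frac1N\sum_{t<N}\E\|\nabla U_t(\theta_t)\|^2\le\frac{Cq}{Tm}$.
\item $\E\|D_t\|^2\le\frac{CTm}{q}$ for every $t<N$.
\item With probability at least $1-C/\Lambda-o(1)$, we have $\sn{\phi_t}\le B+4$ for all $t<N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum $\zeta_t+\xi_{t+1}$ has the same law as $\xi_t$. Hence
\begin{equation}\label{eq:heat}
\E_{\zeta_t}U_{t+1}(\theta+\zeta_t)=U_t(\theta)\qquad\text{for every }\theta .
\end{equation}
Convolving an $A$-Lipschitz function with $\cn(0,s^2I)$ makes its gradient $(A/s)$-Lipschitz. So $\nabla U_t$ is $(2Gq/\nu)$-Lipschitz. Let $\E_t$ denote expectation given $S$, $\theta_0$ and the first $t$ steps. We have $\E_tg_t=\nabla U_t(\theta_t)$ and $\|g_t\|\le G\sqrt q$. By \eqref{eq:heat} and \eqref{eq:params},
\begin{align}
\E_tU_{t+1}(\theta_{t+1})=\E_tU_t(\theta_t-\eta g_t)
&\le U_t(\theta_t)-\eta\|\nabla U_t(\theta_t)\|^2+\frac{G^3q^2\eta^2}{\nu}\nonumber\\
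&\le U_t(\theta_t)-\eta\|\nabla U_t(\theta_t)\|^2+\frac GN .\label{eq:step}
\end{align}

Next, $\E U_0(\theta_0)\le C$. Indeed, given the input and the hidden matrices of $\phi_0$, the output $f_{\phi_0}(\x)$ is a centered Gaussian of variance at most $2|h_L|_q^2$. This is at most $C$ when those matrices obey their bounds in \eqref{eq:norms}. The event $\sn{\phi_0}>5$ contributes $o(1)$, since $|\tilde f|\le C\sqrt q$ and $\sn{\phi_0}$ has Gaussian tails.

Summing \eqref{eq:step} gives $\eta\sum_t\E\|\nabla U_t(\theta_t)\|^2\le C$. As $\eta N=Tm/q$, this is item 1.

For item 2, write $D_t$ as $\eta\sum_{s<t}\nabla U_s(\theta_s)$ plus a martingale. By Cauchy--Schwarz, the first part has second moment at most $C\eta N$. The martingale has second moment at most $\eta^2NG^2q\le1/q$.

For item 3, \eqref{eq:step} shows that $U_t(\theta_t)+G(1-t/N)$ is a nonnegative supermartingale with mean at most $C$. By the maximal inequality, $\max_tU_t(\theta_t)\le\Lambda$ with probability at least $1-C/\Lambda$. Jensen's inequality gives $U_t(\theta)\ge\Lambda[\sn\theta-B]_+$, so on this event $\sn{\theta_t}\le B+1$ for all $t$. By \eqref{eq:norms}, $\max_t\sn{\xi_t}\le3$ except with probability $Ne^{-\Omega(q)}=o(1)$.
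\end{proof}

\subsection{Removing one example}

Let $t$ be the random index chosen at the end of the algorithm, and let $P$ be the law of $(S,\theta_0,t,\theta_t,\xi_t)$. Let $P^{(i)}$ be the law of the same tuple when $\tilde\ell_i$ is replaced by $0$ during training. Under $P^{(i)}$, the example $(\x_i,y_i)$ is independent of the rest of the tuple.

\begin{lemma}\label{lem:loo}
For every $i$ and every event $E$,
\[
P(E)\le\frac{CT^2}{\nu^2\log\left(1/P^{(i)}(E)\right)}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:event} it suffices to show that $\KL(P\|P^{(i)})\le CT^2/\nu^2$. Fix $S$ and $\theta_0$. Consider one step of the two processes from the same point $\theta$ and with the same value of $\xi$. The next iterates have densities
\[
p=\frac1m\sum_{j=1}^mp_j\qquad\text{and}\qquad p'=\frac1m\Big(p_0+\sum_{j\in[m]\setminus\{i\}}p_j\Big).
\]
Here $p_j$ is the density of $\cn(\mu_j,s^2I)$ with $s^2=\frac{\nu^2}{2Nq}$, and $p_0$ corresponds to a step on the penalty alone. Each mean satisfies
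\[
\frac{\|\mu_j-\theta\|^2}{s^2}\le\frac{\eta^2G^2q}{s^2}=\frac{2G^2T^2m^2}{\nu^2N}=:r\le\frac12 .
\]
Completing the square shows that, for any three indices,
\[
\int \frac{p_up_v}{p_j}=\exp\left(\frac{\inner{\mu_u-\mu_j,\mu_v-\mu_j}}{s^2}\right)=1+O(r).
\]
Therefore $\int(p_i-p_0)^2/p_j\le Cr$ for every $j$. By convexity of $u\mapsto1/u$,
\[
\KL(p\|p')\le\int\frac{(p-p')^2}{p'}\le\frac1{m^2}\max_j\int\frac{(p_i-p_0)^2}{p_j}\le\frac{Cr}{m^2}.
\]
The chain rule over the $N$ steps and data processing give $\KL(P\|P^{(i)})\le CNr/m^2\le CT^2/\nu^2$.
\end{proof}

\subsection{Memorization -- proof of theorems \ref{thm:main} and \ref{thm:real}}\label{sec:main}

For each $\x$ and almost every $\theta$, the gradient of $f_\theta(\x)$ with respect to $W_L$ is
\[
\Phi_\theta(\x)=\frac{\left(a\circ\sigma'(z_L)\right)h_{L-1}^T}{\sqrt q}.
\]
Apart from the Lipschitz bound and the bound on the initial loss, all that we need from the architecture is the next proposition. It is proved in section~\ref{sec:probes}.

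\begin{proposition}[Probes]\label{prop:probes}
There is $\lambda\in(0,1]$, depending only on $\sigma,L,k,R,B$, with the following property. For every $\delta>0$ there are $\gamma,K>0$ such that, for large $q$, there is a map $\Psi:\cx\to\reals^{q\times q}$, depending on $\theta_0$ and $\cd$ but not on the sample, for which:
\begin{enumerate}
\item $\|\Psi(\x)\|_F\le1$ for all $\x$, and $\E_\x\inner{\Psi(\x),V}^2\le\frac K{q^2}\|V\|_F^2$ for all $V$.
\item Let $\bar\theta=\theta_0+\xi$ with an independent $\xi\sim\cn(0,\frac{\nu^2}qI)$. With probability at least $1-\delta$, every $\theta$ with $\sn\theta\le B+4$ and $\|\theta-\bar\theta\|\le\gamma\sqrt q$ satisfies
\[
\Pr_\x\left(\inner{\Psi(\x),\Phi_\theta(\x)}<\lambda\sqrt q\right)\le\delta .
\]
\end{enumerate}
\end{proposition}

It is essential that $\lambda$ does not depend on $\delta$. We regard $\Psi_i=\Psi(\x_i)$ as a vector in parameter space that vanishes outside the block of $W_L$. We assume that $q^2\ge 2KTm$.

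\begin{proof}[Proof of theorem \ref{thm:main}]
Say that $\x$ \emph{fails} at $\phi$ if $\sn\phi>B+4$ or $\inner{\Psi(\x),\Phi_\phi(\x)}<\lambda\sqrt q$. Given $S,\theta_0,t,\theta_t$, define
\[
\pi_i=\Pr_{\xi_t}\left(y_i\tilde f_{\phi_t}(\x_i)<1\right),\qquad
\beta_i=\Pr_{\xi_t}\left(\x_i\text{ fails at }\phi_t\right),\qquad
e_i=\E_{\xi_t}\nabla\tilde\ell_i(\phi_t).
\]
Our goal is to bound the average of $\E\pi_i$.

\emph{Training points rarely fail.}
Let $b(\phi)$ be the probability that a fresh input fails at $\phi$. We have $\phi_t=\bar\theta-D_t$, where $\bar\theta=\theta_0+\xi_t+\sum_{s<t}\zeta_s$, and the pair $(\theta_0,\bar\theta)$ has the law considered in proposition~\ref{prop:probes}. That proposition is uniform in $\theta$, so with lemma~\ref{lem:descent} it gives
\[
P\left(b(\phi_t)>\delta\right)\le\delta+\frac{CTm}{\gamma^2q^2}+\frac C\Lambda+o(1).
\]
Under $P^{(i)}$, the event that $b(\phi_t)\le\delta$ and yet $\x_i$ fails at $\phi_t$ has probability at most $\delta$. By lemma~\ref{lem:loo},
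\begin{equation}\label{eq:beta}
\E\beta_i\le\delta+\frac{CTm}{\gamma^2q^2}+\frac C\Lambda+\frac{CT^2}{\nu^2\log(1/\delta)}+o(1).
\end{equation}

\emph{Each example pushes along its own probe.}
Almost everywhere,
\[
\nabla\tilde\ell_i(\phi)=-y_i\,\ind\left[y_i\tilde f_\phi(\x_i)<1\right]\nabla\tilde f_\phi(\x_i).
\]
The product $\langle\Psi_i,\nabla\tilde f_\phi(\x_i)\rangle$ is at least $\lambda\sqrt q$ when $\x_i$ does not fail, and at least $-G\sqrt q$ in any case. Averaging over $\xi_t$ gives $-y_i\inner{\Psi_i,e_i}\ge\sqrt q\,(\lambda\pi_i-C\beta_i)$, and so
\begin{equation}\label{eq:own}
\lambda\pi_i\le\frac{|\inner{\Psi_i,e_i}|}{\sqrt q}+C\beta_i .
\end{equation}
Write $e_i=V-V_i$, where $V=m\nabla U_t(\theta_t)$ is the total gradient. The vector $V_i$ is the sum of the smoothed gradients of the other examples and of the penalty. It is a function of $t$, $\theta_t$ and the examples other than $i$. By lemma~\ref{lem:descent},
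\begin{equation}\label{eq:V}
\E\|V\|^2\le\frac{Cmq}{T}.
\end{equation}

\emph{The total gradient is small along most probes.}
Let $\Gamma=\sup_{\|w\|\le1}\frac1m\sum_i|\inner{\Psi_i,w}|$. Given $\theta_0$, the vectors $\Psi_i$ are i.i.d.\ and have norm at most $1$. Symmetrization and contraction~\cite{blm} give
\[
\E[\Gamma\mid\theta_0]\le\frac{\sqrt K}{q}+\frac2{\sqrt m}\le\frac3{\sqrt m}.
\]
Changing one example changes $\Gamma$ by at most $1/m$, so its conditional variance is at most $1/m$. Thus $\E\Gamma^2\le10/m$. By Cauchy--Schwarz and \eqref{eq:V},
\begin{equation}\label{eq:total}
\E\,\frac1m\sum_i\frac{|\inner{\Psi_i,V}|}{\sqrt q}\le\frac{\E\left[\Gamma\|V\|\right]}{\sqrt q}\le\frac C{\sqrt T}.
\end{equation}

\emph{The other examples cannot cancel the push.}
Let $E_i$ be the event that
\[
|\inner{\Psi_i,V_i}|>\frac{\|V_i\|}{\sqrt{Tm}} .
\]
Under $P^{(i)}$ the input $\x_i$ is independent of $(\theta_0,V_i)$. Item 1 of proposition~\ref{prop:probes} and Chebyshev's inequality give $P^{(i)}(E_i)\le KTm/q^2$. By lemma~\ref{lem:loo},
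\begin{equation}\label{eq:cross}
P(E_i)\le\frac{CT^2}{\nu^2\log\left(q^2/(KTm)\right)}.
\end{equation}
By \eqref{eq:V}, except with probability $C/T$ we have $\|V\|\le\sqrt{mq}$, and hence $\|V_i\|\le(1+G)\sqrt{mq}$. If in addition $E_i$ does not occur, then $|\inner{\Psi_i,V_i}|/\sqrt q\le C/\sqrt T$.

\emph{Conclusion.}
We use $\pi_i\le1$ on the two exceptional events of the last step, and \eqref{eq:own} outside them. With \eqref{eq:beta}, \eqref{eq:total} and \eqref{eq:cross} we obtain
\begin{equation}\label{eq:final}
\frac1m\sum_i\E\pi_i\le C\left(\frac1{\sqrt T}+\frac1\Lambda+\delta+\frac{T^2}{\nu^2\log\frac1\delta}+\frac{Tm}{\gamma^2q^2}+\frac{T^2}{\nu^2\log\frac{q^2}{KTm}}\right)+o(1).
\end{equation}
By item 3 of lemma~\ref{lem:descent}, the same bound holds for the original algorithm.

First choose $T$ and $\Lambda$ so that the first two terms contribute at most $\epsilon/3$. Then choose $\delta$ so that the next two contribute at most $\epsilon/3$. This fixes $\gamma$ and $K$. The remaining terms contribute at most $\epsilon/3$ once $q\ge C_*\sqrt m$ with $C_*$ large. Finally, $N\le C_*m^2$ by \eqref{eq:params}.
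\end{proof}

\begin{proof}[Proof of theorem \ref{thm:real}]
Now let $\pi_i=\Pr_{\xi_t}(|\tilde f_{\phi_t}(\x_i)-y_i|>\epsilon)$. Only \eqref{eq:own} needs a new proof. Let $\mu_i=\E_{\xi_t}\tilde f_{\phi_t}(\x_i)$. The variance of $\tilde f_{\phi_t}(\x_i)$ over $\xi_t$ is at most $G^2\nu^2$. So it lies within $\epsilon/2$ of $\mu_i$ except with probability $r=4G^2\nu^2/\epsilon^2$.

If $|\mu_i-y_i|\le\epsilon/2$, then $\pi_i\le r$. Otherwise, except with probability $r$, the residual $\tilde f_{\phi_t}(\x_i)-y_i$ has the sign $s_i$ of $\mu_i-y_i$, and $\nabla\tilde\ell_i=s_i\nabla\tilde f$. Hence $s_i\inner{\Psi_i,e_i}\ge\sqrt q\,(\lambda-C\beta_i-Cr)$.

In both cases \eqref{eq:own} holds with an additional term $Cr$, and therefore so does \eqref{eq:final}. This term is at most $\epsilon/2$ when $\nu\le c_0\epsilon^{3/2}$. The other terms are made smaller than $\epsilon/2$ as before.
\end{proof}

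\subsection{Passing a correlation through one layer}

The probes are built from vectors $\psi_l(\x)$ that are propagated \emph{linearly} through the initial weights. We show here that if $\psi$ is correlated with the input of a layer, then its image is correlated with the output of that layer. The failure probability is $e^{-\Omega(q^2)}$, which will allow a union bound over all changes of small rank.

We measure correlation by two functions of $z,p\in\reals^q$. The first is
\[
J_0(z,p)=\inner{\sigma(z),p}_q .
\]
The second is a continuous lower bound for $\inner{\sigma'(z),p}_q$. For $s\in(0,1]$ put
\[
\tau_s(u)=\frac{\sigma(u+s)-\sigma(u)}s,\qquad\omega_s(u)=\tau_s(u)-\tau_s(u-s),
\]
\[
J_s(z,p)=\inner{\tau_s(z),p}_q-|\omega_s(z)|_q\,|p|_q .
\]
By convexity, $\tau_s$ is nondecreasing and $0\le\tau_s-\sigma'\le\omega_s$. Hence
\begin{equation}\label{eq:Js}
J_s(z,p)\le\inner{\sigma'(z),p}_q\qquad(s>0).
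\end{equation}
Also $\omega_s\le C$ and $\int\omega_s\le Cs$. For fixed $s\ge0$, the function $J_s$ is Lipschitz with respect to $|\cdot|_q$ on $|\cdot|_q$-bounded sets, with a constant that does not depend on $q$.

We call a map $\psi:\cx\to\reals^q$ \emph{$K_1$-flat} if $\|\E_\x\psi\psi^T\|_F^2\le K_1q$. In that case, every orthogonal projection $\Pi$ of rank at most $\kappa q$ satisfies
\begin{equation}\label{eq:flat}
\E_\x|\Pi\psi|_q^2=\frac1q\,\mathrm{tr}\left(\Pi\,\E_\x\psi\psi^T\right)\le\sqrt{\kappa K_1}.
\end{equation}

\begin{lemma}\label{lem:layer}
For all $\alpha,A>0$ there are $\alpha'>0$ and $s\in(0,1]$ with the following property. For all $\delta,K_1>0$ there is $c'>0$ such that the following holds for large $q$.

Let $h,\psi:\cx\to\reals^q$ satisfy $|h|_q,|\psi|_q\le A$ everywhere, with $\psi$ being $K_1$-flat. Let $\Delta$ be a fixed matrix with $\|\Delta\|\le A$. Let $W^0$ have independent $\cn(0,1/q)$ entries, and let $\bar W$ be $W^0$ plus independent $\cn(0,\nu^2/q)$ entries. Then, for each $J\in\{J_0,J_s\}$, the probability that
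\[
\|W^0\|,\|\bar W\|\le5\qquad\text{and}\qquad
\Pr_\x\Big(\inner{h,\psi}_q\ge\alpha,\ \ J\big((\bar W+\Delta)h,\,W^0\psi\big)<\alpha'\Big)>\delta
\]
is at most $e^{-c'q^2}$.
\end{lemma}

\begin{proof}
In this proof, $C$ and $c$ depend only on $\sigma,\alpha,A$.

\emph{Setting aside the large directions.}
Let $\kappa>0$ be a small number, chosen below. Let $\Pi$ project onto the span of the top $\lfloor\kappa q\rfloor$ eigenvectors of $\E hh^T$ and the top $\lfloor\kappa q\rfloor$ eigenvectors of $\E\psi\psi^T$. Put $h'=(I-\Pi)h$ and $\psi'=(I-\Pi)\psi$. Both matrices have trace at most $A^2q$, so
\begin{equation}\label{eq:bulk}
\E h'h'^T\preceq\frac{A^2}\kappa I,\qquad\E\psi'\psi'^T\preceq\frac{A^2}\kappa I .
\end{equation}
Condition on $W^0\Pi$ and $\bar W\Pi$. We may assume that both have norm at most $5$, since otherwise the event in the lemma cannot occur. The matrices $W^0(I-\Pi)$ and $\bar W(I-\Pi)$ keep their joint Gaussian law. Write
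\[
z=(\bar W+\Delta)h=b+\bar Wh',\qquad b=\bar W\Pi h+\Delta h,\qquad p=W^0\psi' .
\]
The vector $b=b(\x)$ is now deterministic, and $|b|_q\le A(A+5)$.

\emph{A single input.}
Call $\x$ \emph{regular} if $\inner{h,\psi}_q\ge\alpha$ and $|\Pi\psi|_q\le\iota$, where $\iota\le\alpha/(2A)$ is chosen below. For regular $\x$ we have $\inner{h',\psi'}_q\ge\alpha/2$, and hence $|h'|_q\ge\alpha/(2A)$. The pairs $(z_j,p_j)$ are independent and Gaussian, with
\[
\E(z_j,p_j)=(b_j,0),\qquad c\le\mathrm{Var}\,z_j\le C,\qquad\mathrm{Var}\,p_j\le A^2,\qquad\mathrm{Cov}(z_j,p_j)\ge\frac\alpha2 .
\]
Let $\tau$ be $\sigma$ or $\tau_s$. It is Lipschitz and nondecreasing, so Gaussian integration by parts gives
\[
\E\,\tau(z_j)p_j=\mathrm{Cov}(z_j,p_j)\,\E\,\tau'(z_j)\ge0 .
\]
Since $\sigma$ is admissible, there is a bounded interval on which $\sigma$, and every $\tau_s$ with $s\le1$, increases by at least $c$. At least half of the indices have $|b_j|\le2A(A+5)$, and for these the density of $z_j$ is at least $c$ on that interval. Hence $\E\inner{\tau(z),p}_q\ge5\alpha'$ for some $\alpha'>0$ that depends only on $\sigma,\alpha,A$.

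The density of every $z_j$ is at most $C$, so $\E|\omega_s(z)|_q^2\le Cs$. Fix $s$ so small that this is at most $(\alpha'/4A)^2$. The quantities $\inner{\tau(z),p}_q$, $|\omega_s(z)|^2_q$, $|p|_q^2$ and $|z|_q^2$ are averages of independent terms, and each has variance $O(1/q)$. So with probability $1-O(1/q)$,
\begin{equation}\label{eq:single}
J(z,p)\ge3\alpha'\qquad\text{and}\qquad|z|_q,|p|_q\le A':=A(A+10).
\end{equation}

\emph{Most inputs at once.}
Let $\hat J(z,p)$ be the value of $J$ after each argument is projected onto the ball $\{|\cdot|_q\le A'\}$. This function is bounded by $C$ and is $C$-Lipschitz. Consider
\[
Y=\E_\x\left[\ind[\x\text{ is regular}]\cdot\big[3\alpha'-\hat J(z,p)\big]_+\right].
\]
By \eqref{eq:single}, $\E Y=O(1/q)$. By \eqref{eq:bulk}, adding a matrix $X$ to $\bar W(I-\Pi)$ changes $Y$ by at most
\[
C\,\E_\x|Xh'|_q\le\frac{C\|X\|_F}{\sqrt{\kappa q}},
\]
and the same holds for $W^0(I-\Pi)$. The entries of the two matrices have scale $1/\sqrt q$, so $Y$ is a $C/(q\sqrt\kappa)$-Lipschitz function of standard Gaussians. Hence, for large $q$, we have $Y\le\alpha'\delta/2$ except with probability $e^{-c\kappa\delta^2q^2}$. When $Y\le\alpha'\delta/2$, the regular inputs with $\hat J(z,p)<2\alpha'$ have measure at most $\delta/2$.

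Suppose also that $\|W^0\|,\|\bar W\|\le5$. Then $z$, $p$ and $W^0\psi$ lie in the ball of radius $A'$ for every $\x$, so $\hat J=J$ at these points. Moreover, $|W^0\psi-p|_q\le5\iota$ for regular $\x$. Choose $\iota$ so small that replacing $p$ by $W^0\psi$ changes $J$ by at most $\alpha'$. Finally, by \eqref{eq:flat}, the inputs with $|\Pi\psi|_q>\iota$ have measure at most $\sqrt{2\kappa K_1}/\iota^2$. Choose $\kappa$ so that this is at most $\delta/2$.
\end{proof}

\subsection{Construction of the probes -- proof of proposition \ref{prop:probes}}\label{sec:probes}

It suffices to prove item 2 with $C\delta$ in place of both occurrences of $\delta$. Write $\bar\theta=(\bar W_1,\ldots,\bar W_L,\bar a)$. If $\sn{\theta_0}>3$ we set $\Psi=0$. By \eqref{eq:norms}, we have $\sn{\theta_0}\le3$ and $\sn{\bar\theta}\le5$ with probability $1-o(1)$.

\paragraph*{The first layer}
For each $\x$, the coordinates of $W_1^0\x$ are standard Gaussians. Those of $\bar W_1\x$ have variance $v^2=1+\nu^2d/q\in[1,2]$, and corresponding coordinates have correlation $1/v$.

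The function $\sigma$ is not a polynomial, so for each such $v$ there is $n\ge k$ with $\E\,\sigma(vZ)H_n(Z)\ne0$. By continuity and compactness in $v$, there are a constant $\alpha_1>0$, a degree $k\le n\le C$ and a sign such that
\[
\pm\, v^{-n}\,\E\,\sigma(vZ)H_n(Z)\ge2\alpha_1 .
\]
Let $\psi_1(\x)=\pm H_n(W_1^0\x)$ if this vector has $|\cdot|_q$-norm at most $2$, and let $\psi_1(\x)=0$ otherwise. For fixed $\x$, Chebyshev's inequality over the independent rows gives
\begin{equation}\label{eq:first}
\inner{\sigma(\bar W_1\x),\psi_1(\x)}_q\ge\alpha_1
\end{equation}
with probability $1-O(1/q)$. So with probability $1-o(1)$, \eqref{eq:first} holds outside a set of inputs of measure $\delta$.

For fixed $\x,\x'$ put $\rho=\inner{\x,\x'}/d$. Before the truncation, $\inner{\psi_1(\x),\psi_1(\x')}_q$ is an average of $q$ i.i.d.\ variables with mean $\rho^n$ and bounded fourth moment. Its fourth moment is thus at most $C(\rho^{4n}+q^{-2})$, and the truncation can only decrease it. By \eqref{eq:spread} and Markov's inequality, with probability at least $1-\delta$,
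\begin{equation}\label{eq:fourth}
\E_{\x,\x'}\inner{\psi_1(\x),\psi_1(\x')}_q^4\le\frac{K_0}{q^2},\qquad K_0=\frac C\delta .
\end{equation}

Define $\psi_l=W_l^0\psi_{l-1}$ for $2\le l\le L$. Since $\|\E\psi_1\psi_1^T\|_F^2=\E\inner{\psi_1(\x),\psi_1(\x')}^2$, the bound \eqref{eq:fourth} implies that $\psi_1$ is $\sqrt{K_0}$-flat. If moreover $W_2^0,\ldots,W_l^0$ have norm at most $3$, then $|\psi_l|_q\le C$ and $\psi_l$ is $C\sqrt{K_0}$-flat.

\paragraph*{A net for the hidden layers}
Let $\gamma\in(0,\frac12)$. A $q\times q$ matrix $\Delta$ with $\|\Delta\|\le B+9$ and $\|\Delta\|_F\le\gamma\sqrt q$ has at most $\gamma q$ singular values above $\sqrt\gamma$. So it is within spectral distance $\sqrt\gamma$ of a product $X_1X_2^T$, where $X_1,X_2$ are $q\times\lfloor\gamma q\rfloor$ matrices of norm at most $\sqrt{B+9}$.

Apply the volume bound for nets, in the spectral norm, to $X_1$ and to $X_2$. We get a deterministic set $\mathcal M$ of matrices of norm at most $B+9$, with
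\[
\log|\mathcal M|\le C\gamma\log(1/\gamma)\,q^2,
\]
that approximates every such $\Delta$ to within $2\sqrt\gamma$ in spectral norm.

For a tuple $(\Delta_2,\ldots,\Delta_L)\in\mathcal M^{L-1}$, let $\hat z_l,\hat h_l$ be the hidden vectors of the network with matrices $\bar W_1,\bar W_2+\Delta_2,\ldots,\bar W_L+\Delta_L$. The pair $(\hat h_{l-1},\psi_{l-1})$ is independent of $(W_l^0,\bar W_l)$. Whenever the layers below $l$ obey their bounds in \eqref{eq:norms} and \eqref{eq:fourth} holds, this pair meets the hypotheses of lemma~\ref{lem:layer} with $A=C$ and $K_1=C\sqrt{K_0}$.

We apply that lemma for $l=2,\ldots,L$, each time conditioning on the layers below $l$. We use $J_0$ for $l<L$ and $J_s$ for $l=L$. This produces constants $\alpha_2,\ldots,\alpha_L$ and $s$ that depend on neither $\delta$ nor $\gamma$. The failure probability for one tuple is at most $Le^{-c'q^2}$, where $c'$ depends on $\delta$ but not on $\gamma$. For small enough $\gamma$ we can therefore take a union bound over $\mathcal M^{L-1}$.

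We conclude that, with probability at least $1-\delta-o(1)$, every tuple satisfies
\begin{equation}\label{eq:net}
\big\langle\hat h_{L-1},\psi_{L-1}\big\rangle_q\ge\alpha_{L-1},\qquad J_s(\hat z_L,\psi_L)\ge\alpha_L
\end{equation}
outside a set of inputs of measure $L\delta$, which may depend on the tuple.

\paragraph*{From the net to all weights}
Let $\theta$ be as in item 2. For $l\ge2$, the matrix $W_l-\bar W_l$ has spectral norm at most $B+9$ and Frobenius norm at most $\gamma\sqrt q$. Choose $\Delta_l\in\mathcal M$ within $2\sqrt\gamma$ of it. Comparing the two networks layer by layer gives
\[
|h_{L-1}-\hat h_{L-1}|_q+|z_L-\hat z_L|_q\le C\left(\sqrt\gamma+|(W_1-\bar W_1)\x|_q\right).
\]
By \eqref{eq:spread}, $\E_\x|(W_1-\bar W_1)\x|_q^2\le R^2\gamma^2$. For small $\gamma$, \eqref{eq:net} and \eqref{eq:Js} thus imply that, outside a set of inputs of measure $(L+1)\delta$,
\begin{equation}\label{eq:actual}
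\inner{h_{L-1},\psi_{L-1}}_q\ge\frac{\alpha_{L-1}}2,\qquad\inner{\sigma'(z_L),\psi_L}_q\ge\frac{\alpha_L}2 .
\end{equation}

\paragraph*{The output layer}
For a small constant $\iota>0$, let $w_j=1/a_j^0$ if $|a_j^0|\ge\iota$, and let $w_j=0$ otherwise. With probability $1-o(1)$, at most $\iota q$ entries of $w$ vanish and $|\bar a-a^0|_q\le\gamma$. Then
\[
|w\circ a-\ind|_q\le\sqrt\iota+\frac{2\gamma}\iota ,
\]
where $\ind$ is the all-ones vector. Define $\Psi^\circ(\x)=\frac1q(w\circ\psi_L)\psi_{L-1}^T$. We have
\[
\inner{\Psi^\circ(\x),\Phi_\theta(\x)}=\sqrt q\,\inner{w\circ a\circ\sigma'(z_L),\psi_L}_q\,\inner{h_{L-1},\psi_{L-1}}_q .
\]
Since $\sigma'$ and $|\psi_L|_q$ are bounded, replacing $w\circ a$ by $\ind$ changes the first inner product by at most $C|w\circ a-\ind|_q$. Choose $\iota$, independently of $\delta$, and then decrease $\gamma$, so that this is at most $\alpha_L/4$. Wherever \eqref{eq:actual} holds we get
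\begin{equation}\label{eq:corr}
\inner{\Psi^\circ(\x),\Phi_\theta(\x)}\ge\lambda_0\sqrt q,\qquad\lambda_0=\frac{\alpha_{L-1}\alpha_L}8 .
\end{equation}

\paragraph*{Spreading the probes}
Put $M(\x)=\frac1q\psi_1(\x)\psi_1(\x)^T$, so that $\|M(\x)\|_F\le4$. Then $\Psi^\circ=\mathcal AM$ for the linear map
\[
\mathcal AX=\mathrm{diag}(w)\,W_L^0\cdots W_2^0\;X\;\left(W_{L-1}^0\cdots W_2^0\right)^T ,
\]
where an empty product is the identity. With respect to the Frobenius norm, $\mathcal A$ has norm at most $C_1=3^{2L}/\iota$.

Let $\Sigma=\E_\x\, M\otimes M$ be the second moment operator of $M$. By \eqref{eq:fourth},
\[
\mathrm{tr}\,\Sigma^2=\E\inner{M(\x),M(\x')}^2=\E\inner{\psi_1(\x),\psi_1(\x')}_q^4\le\frac{K_0}{q^2}.
\]
Let $Q$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $K/q^2$, and define
\[
\Psi(\x)=\frac{\mathcal AQM(\x)}{4C_1}.
\]
Item 1 holds by construction. The discarded eigenvalues have a small sum:
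\[
\E_\x\|M-QM\|_F^2\le\frac{q^2}K\,\mathrm{tr}\,\Sigma^2\le\frac{K_0}K .
\]
Recall that $\|\Phi_\theta(\x)\|_F\le C\sqrt q$. For $K$ large in terms of $\delta$, replacing $M$ by $QM$ therefore changes the left side of \eqref{eq:corr} by at most $\lambda_0\sqrt q/2$, outside a set of inputs of measure $\delta$. This proves item 2 with $\lambda=\min\left(1,\lambda_0/(8C_1)\right)$, which does not depend on $\delta$. \qed

\subsection{Spread distributions}\label{sec:spread}

Let $\x$ be uniform on $\cx$ or on the cube $\{\pm1\}^d$. Then $\E\,\x\x^T=I$. In both cases the even moments of $\inner{\x,\x'}/\sqrt d$ are at most those of a standard Gaussian, so for even $k$,
\[
\E\left|\frac{\inner{\x,\x'}}d\right|^k\le\left(\frac kd\right)^{k/2}.
\]
These distributions are thus $(1,k,q)$-spread whenever $q^2\le(d/k)^{k/2}$.

\begin{proof}[Proof of corollary \ref{cor:sphere}]
Fix an even $k>\max(2c,4)$. Let $C_*$ be given by theorem~\ref{thm:main} with $R=1$, and put $q=\lceil C_*\sqrt m\rceil$.

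If $d\le q$, then $q^2=O(d^c)$ is at most $(d/k)^{k/2}$ for large $m$, and the theorem applies.

If $d>q$, the renormalized first $q$ coordinates are uniform on $\sqrt q\,\sphere^{q-1}$, and the reduced examples are still i.i.d. Their distribution is $(1,k,q)$-spread for large $q$, because $k>4$.

In both cases the network has at most $Lq^2+q=O(m)$ parameters.
\end{proof}

\end{document}
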